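\documentclass[a4paper,reqno,11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\Sine}{\mathrm{Sine}}
\newcommand{\DD}{\mathsf D}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title[Bulk universality with a variable Dyson index]{Bulk universality with a variable Dyson index and single-snapshot estimation for particle systems with singular repulsion}
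\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $N$ particles on the line with diffusion coefficient $\sigma/\sqrt N$, drift $b$ and pair repulsion $\beta H(x,y)/(N(x-y))$. The kernel $H$ is symmetric and non-negative, and the coefficients are H\"older continuous with at most linear growth in each variable. For every $\beta>0$ and arbitrary initial laws, we determine the microscopic limit at a fixed positive time and at a fixed point $E$ where $\sigma^2(E)$, $H(E,E)$ and the particle density are positive. It is the $\Sine_{\gamma(E)}$ process, with the position-dependent index $\gamma(E)=2\beta H(E,E)/\sigma^2(E)$. The system need not be reversible, collisions are allowed, and uniqueness of the mean-field limit is not required. We also prove that every mean-field limit has, at positive times, a continuous density on the set where the coefficients are non-degenerate. As a statistical consequence, an explicit function of a single observed configuration estimates $\gamma(E)$ at such points, at a small polynomial rate. This recovers $\beta$ without knowledge of the drift, the initial law or the off-diagonal values of $H$.
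\end{abstract}

\maketitle

\section{Introduction}

Dyson's Brownian motion and the Wishart eigenvalue processes belong to a large class of singular diffusions, in which the noise, the drift and the strength of the repulsion all depend on the positions of the particles. Existence for this class was studied in \cite{CL97,GM14,Mal26}, and the behaviour of the empirical measure in \cite{Mal26,MP22}. For general coefficients these works give tightness and an equation for the limit points. Amorino, Ma{\l}ecki and Shevchenko \cite{AMS26} recently used this macroscopic information to estimate the repulsion parameter $\beta$. They observe the system continuously or at high frequency, take all the other coefficients as known, and obtain an explicit estimator from the second empirical moment.

Much finer information is available for Dyson's model and for $\beta$-ensembles, whose bulk statistics are described by the $\Sine_\beta$ process \cite{KS09,Nak14,VV09}. Universality at a fixed energy was proved by Bourgade, Erd\H os, Yau and Yin \cite{BEYY16} for Wigner matrices. The closest predecessor of the present paper is the work of Landon, Sosoe and Yau \cite{LSY19}. It treats Dyson's Brownian motion for classical $\beta$ and regular initial data, as well as regular one-cut $\beta$-ensembles with $\beta\geq1$ and a $C^4$ potential. Analytic multi-cut potentials are covered by \cite{Shc14}, and potentials of low regularity, for $\beta=2$, by \cite{LL08}. More recently, $\Sine_\beta$ has been characterized by loop equations \cite{BH26,Loop26}.

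In all these results the Dyson index is a constant of the model, and the analysis starts from a known macroscopic profile, such as a free convolution or an equilibrium measure. A general kernel $H$ provides no matrix model, no Gibbs measure and no such profile. To our knowledge, the local statistics of the general systems of \cite{AMS26,GM14,Mal26} have not been determined, even for smooth coefficients.

This paper determines them in the bulk, for H\"older coefficients and noise variance of order $1/N$. They depend on the model through one function, the local Dyson index. It follows that $\beta$ can be estimated from the positions at one time, with most of the model unknown.

\subsection{Motivation and main idea}

We study the ordered system
\begin{equation}\label{eq:system}
 dX^i_t=\frac{\sigma(X^i_t)}{\sqrt N}\,dB^i_t+b(X^i_t)\,dt
 +\frac\beta N\sum_{j\neq i}\frac{H(X^i_t,X^j_t)}{X^i_t-X^j_t}\,dt,
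 \qquad i=1,\dots,N.
\end{equation}
This is the model of \cite{AMS26} in the scaling $\varepsilon_N=1/N$. If we freeze the coefficients at a point $E$ and magnify space and time by factors of order $N$, we formally obtain
\begin{equation}\label{eq:dyson}
 dY_i=dB_i+\frac\gamma2\sum_{j\neq i}\frac{ds}{Y_i-Y_j},
\end{equation}
with $\gamma$ equal to
\begin{equation}\label{eq:gamma}
 \gamma(E):=\frac{2\beta H(E,E)}{\sigma^2(E)}.
\end{equation}
We show in three steps that the particles near $E$ are in equilibrium for this dynamics.

First, the density is nearly constant on all scales between $(\log N)^C/N$ and $o(1)$. As in \cite{HL19}, we follow the Stieltjes transform along characteristics. Having no limiting profile to compare it with, we estimate its derivative instead. This solves a perturbed Riccati equation, which the Schwarz--Pick lemma for a strip turns into a contraction from each scale to the next.

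Second, for a short time a block of particles follows a periodic solution of \eqref{eq:dyson}. We prove this by an $\ell^2$ estimate whose weight is a concave function of the midpoints of the two configurations. The singular terms inside the block then have a sign, even when particles collide. Weights depending on particle positions were used for finite-speed estimates in \cite{BY17}.

Third, the periodic system relaxes. We use the coupling by common noise of \cite{BEYY16}. It is known to preserve an ordering of the gaps \cite{Tsai16}; we show that it \emph{creates} this ordering, exponentially fast, between systems of slightly different densities. This gives, for every $\gamma>0$, gap relaxation of the order found by Bourgade \cite{Bou22} for Wigner matrices. To pass from gaps to a fixed point we use the idea of \cite{BEYY16,LSY19} that a mesoscopic statistic with large Gaussian fluctuations randomizes the position of the configuration.

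The estimator is a microscopic counterpart of the one in \cite{AMS26}. In place of $\sum_iY_i^2$, consider $\sum_i(Y_{i+1}-Y_i)^2$. Its drift under \eqref{eq:dyson} has mean zero in equilibrium, which amounts to
\begin{equation}\label{eq:stein}
 \E\Big[\frac12\sum_{j\neq i}\frac{Y_{i+1}-2Y_i+Y_{i-1}}{Y_i-Y_j}\Big]=\frac1\gamma .
\end{equation}
The expression in brackets involves one time only and is invariant under affine maps. Estimating equations obtained in this way, by integration by parts, are familiar from score matching \cite{Hyv05}.

\subsection{Outline}

Section~\ref{s:results} states the assumptions and results, and Section~\ref{s:examples} gives examples. The local density is studied in Section~\ref{s:density} and the periodic system in Section~\ref{s:periodic}. Section~\ref{s:freezing} couples the two systems and proves universality. Section~\ref{s:snapshot} analyses the estimator.

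\section{Assumptions and main results}\label{s:results}

\subsection{Assumptions}

Fix $\beta>0$ and $T>0$.

\begin{enumerate}[label=(A\arabic*),ref=(A\arabic*)]
\item\label{A1} The kernel $H:\R^2\to[0,\infty)$ is symmetric. There are $\alpha\in(0,1)$ and $K>0$ such that $|b(0)|\leq K$ and, with $\omega(r):=r^\alpha+r$,
\[
 |b(x)-b(x')|+|\sigma(x)-\sigma(x')|+\frac{|H(x,y)-H(x',y)|}{1+|y|}
 \leq K\omega(|x-x'|),\qquad x,x',y\in\R.
\]
The drift $b$ may depend on $N$, provided that $\alpha$ and $K$ do not.
\item\label{A2} For each $N$, the process $X^1\leq\dots\leq X^N$ is a continuous weak solution of \eqref{eq:system} on $[0,T]$, in a filtration $(\mathcal F_t)$. Almost surely, the collision times form a Lebesgue null set and each singular drift term is integrable.
\end{enumerate}

Condition~\ref{A1} implies $|b(x)|+|\sigma(x)|\leq C(1+|x|)$ and $H(x,y)\leq C(1+|x|)(1+|y|)$. Solutions as in \ref{A2} exist, for instance, when $H>0$; see \cite{Mal26} and \cite[Section~2]{AMS26}. We do not assume that they are unique, and we impose nothing on the initial law. Put
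\[
 h(x):=H(x,x),\qquad U:=\{x\in\R:\sigma(x)\neq0,\ h(x)>0\}.
\]
The empirical measure, its Stieltjes transform and the empirical density are
\[
 \mu^N_t:=\frac1N\sum_i\delta_{X^i_t},\qquad
 m_t(z):=\int\frac{\mu^N_t(dx)}{x-z},\qquad
 \rho_N(t,E):=\frac1\pi\Im m_t(E+\ii N^{-1/2}).
\]
An event holds \emph{with overwhelming probability} if its complement has probability $O(N^{-D})$ for every $D$.

\subsection{Results on local statistics}

\begin{thm}[Local density]\label{thm:density}
Assume \ref{A1} and \ref{A2}. Fix $t_0\in(0,T]$, a compact interval $I\subset U$ and $\kappa>0$. There are $C,r_0>0$, independent of the initial laws, such that the following holds with overwhelming probability for all $t\in[t_0,T]$ and $E\in I$. We have $\rho_N(t,E)\leq C$. If $\rho_N(t,E)\geq\kappa$, then for every $r\in[N^{-1/2},r_0]$ and every interval $J\subset[E-r,E+r]$,
\begin{equation}\label{eq:count}
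 \big|\mu^N_t(J)-\rho_N(t,E)|J|\big|\leq C\Big(r^{\alpha/2}|J|+\frac{(\log N)^5}{N}\Big).
\end{equation}
Moreover, if $t>0$ and $\mu^N_t$ converges in law along a subsequence, then the limit almost surely has a continuous density $\rho_t$ on $U$. Along that subsequence, $\rho_N(t,E)\to\rho_t(E)$ in law for every $E\in U$.
\end{thm}

We normalize $\Sine_\gamma$ to have intensity one, and write $\mathcal L_\gamma(f):=\E\exp(-\sum_{x\in\Sine_\gamma}f(x))$. Since the limiting density may be random, the main theorem is first stated with a weight that restricts it to the bulk.

\begin{thm}[Bulk universality]\label{thm:sine}
Assume \ref{A1} and \ref{A2}. Fix $t\in(0,T]$ and distinct points $E_1,\dots,E_p\in U$, and write $\rho_{N,l}:=\rho_N(t,E_l)$. For all non-negative $f_1,\dots,f_p\in C_c(\R)$ and all $\Phi\in C_c((0,\infty)^p)$,
\begin{equation}\label{eq:main}
 \E\Big[\Phi(\rho_{N,1},\dots,\rho_{N,p})\Big(\prod_{l=1}^p
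 e^{-\sum_if_l(N\rho_{N,l}(X^i_t-E_l))}-\prod_{l=1}^p\mathcal L_{\gamma(E_l)}(f_l)\Big)\Big]
 \xrightarrow[N\to\infty]{}0 .
\end{equation}
In particular, suppose that $\mu^N_t$ converges in probability to a deterministic measure with $\rho_t(E_l)>0$ for all $l$. Then the point processes
\[
 \sum_{i=1}^N\delta_{N\rho_t(E_l)(X^i_t-E_l)},\qquad l=1,\dots,p,
\]
converge jointly in law, for the vague topology, to independent $\Sine_{\gamma(E_l)}$ processes.
\end{thm}

\subsection{Results for a single observation}

Suppose that only the vector $X_t$ is observed. Given $E\in U$ and an integer $k$, let $i_*$ be the first index with $X^{i_*}_t\geq E$. Following \eqref{eq:stein}, define
\begin{equation}\label{eq:estimator}
 Z_i(x):=\frac12\sum_{0<|j-i|\leq k}\frac{x_{i+1}-2x_i+x_{i-1}}{x_i-x_j},\qquad
 \widehat\gamma_N(E):=\Big(\frac1k\sum_{i=i_*}^{i_*+k-1}Z_i(X_t)\Big)^{-1},
\end{equation}
with $\widehat\gamma_N(E):=1$ if this expression is undefined. Set $\widehat\beta_N(E):=\widehat\gamma_N(E)\sigma^2(E)/(2h(E))$.

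\begin{thm}[Estimation from one snapshot]\label{thm:snapshot}
Assume \ref{A1} and \ref{A2}, and fix $t\in(0,T]$. There is $\vartheta>0$, depending only on $\alpha$, such that the following holds if $e^{\sqrt{\log N}}\leq k\leq N^\vartheta$ for large $N$. For all $E\in U$, $\kappa>0$ and $0<q<\min\{\frac12,\frac{\gamma(E)}{1+\gamma(E)}\}$,
\begin{equation}\label{eq:rate}
 \PP\big(\rho_N(t,E)\geq\kappa,\ |\widehat\gamma_N(E)-\gamma(E)|>k^{-q}\big)\xrightarrow[N\to\infty]{}0 .
\end{equation}
Suppose also that $U=\R$ and that the laws of $\mu^N_t$ are tight. Then a median of $E\mapsto\widehat\beta_N(E)$ under the probability measure $\rho_N(t,E)\,dE$ converges to $\beta$ in probability.
\end{thm}

\begin{rem}
The tightness hypothesis holds under the initial conditions of \cite{AMS26}. The choice $k=\lceil e^{\sqrt{\log N}}\rceil$ requires no knowledge of $\alpha$. Our value of $\vartheta$ is small, and we do not claim that the rate in $N$ is optimal. We do not treat points of vanishing density, other noise scalings, or uniqueness of the mean-field limit.
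\end{rem}

\section{Examples}\label{s:examples}

\subsection{A variable index}
Take $\beta=1$, $\sigma\equiv1$, $b\equiv0$ and $H(x,y)=\frac14(2+\tanh x+\tanh y)$. Then $U=\R$ and $\gamma(E)=1+\tanh E$. By Theorem~\ref{thm:density}, the set $\{\rho_t>0\}$ is open and carries all the mass of any limit. By Theorem~\ref{thm:sine}, distinct points of this set have distinct local limits.

\subsection{Dyson and Laguerre systems}
The Dyson Ornstein--Uhlenbeck process has $\sigma\equiv1$, $H\equiv\frac12$ and $b(x)=-\theta x$, so that $\gamma\equiv\beta$. For $\theta>0$ its stationary macroscopic profile depends only on $\beta/\theta$, and does not identify $\beta$ when $\theta$ is unknown. Theorem~\ref{thm:snapshot} still applies. The Laguerre system has $\sigma(x)=2\sqrt{|x|}$, $H(x,y)=|x|+|y|$ and constant $b$. It satisfies \ref{A1} with $\alpha=\frac12$, and $\gamma\equiv\beta$ on $U=\R\setminus\{0\}$.

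\subsection{Beta-ensembles}
Let $|V'(x)-V'(y)|\leq K\omega(|x-y|)$ and $V(x)/\log|x|\to\infty$ as $|x|\to\infty$. Consider the law with density proportional to $\prod_{i<j}|x_i-x_j|^\beta e^{-\frac{\beta N}2\sum_iV(x_i)}$. Let $V_N$ be the convolution of $V$ with an even mollifier of width $N^{-3}$. Since $\|V_N-V\|_\infty\leq CN^{-3}$, replacing $V$ by $V_N$ changes the law by $o(1)$ in total variation. The new law is the stationary law of the Langevin system \eqref{eq:system} with $\sigma\equiv1$, $H\equiv\frac12$ and the Lipschitz drift $b=-\beta V_N'/4$, which satisfies \ref{A2} by \cite{CL97}. The empirical measure converges to the equilibrium measure \cite[Theorem~2.6.1]{AGZ10}. Theorem~\ref{thm:sine} therefore gives $\Sine_\beta$ at every point of positive equilibrium density, for all $\beta>0$ and with no hypothesis on the support.

\section{The local density}\label{s:density}

From now on $N$ is large and $\lambda:=\log N$. Constants $c,C>0$ do not depend on $N$ or on the initial law. In this section $a:=\alpha/2$, $\eta_*:=\lambda^3/N$ and $z=E+\ii\eta$, and primes denote derivatives in $z$. We fix a compact interval $I'\subset U$ with $I$ in its interior.

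\subsection{The equation for the Stieltjes transform}

Define
\[
 u_t(x,z):=\beta\int\frac{H(x,y)}{y-z}\,\mu^N_t(dy)-b(x),\qquad v_t(z):=u_t(\Re z,z).
\]
It\^o's formula and symmetrization of the interaction give $dm_t(z)=\mathcal A_t(z)\,dt+dM_t(z)$, where
\begin{align*}
 \mathcal A_t(z)&=\int\frac{u_t(x,z)}{(x-z)^2}\,\mu^N_t(dx)
 +\frac1N\int\frac{\sigma^2(x)-\beta h(x)}{(x-z)^3}\,\mu^N_t(dx),\\
 dM_t(z)&=-N^{-3/2}\sum_i\frac{\sigma(X^i_t)\,dB^i_t}{(X^i_t-z)^2}.
\end{align*}
We use the version $M_t=m_t-m_0-\int_0^t\mathcal A_s\,ds$, which is jointly continuous and holomorphic in $z$.

\begin{lemma}[Drift estimates]\label{lem:drift}
Let $E\in I'$, $0<\eta\leq\frac12$ and $P\geq1$. Suppose that $\Im m_t(E+\ii r)\leq P$ for all $r\geq\eta$. Then, at $(t,z)$ and for all $x\in\R$,
\begin{gather}
 |v|\leq CP\log\tfrac1\eta,\qquad |u(x,z)-v|\leq CP\,\omega(|x-E|)\log\tfrac1\eta,\label{eq:d1}\\
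 |\Im v-\beta h(E)\Im m|+\eta\,|\partial_zu(E,z)-\beta h(E)m'|\leq CP\eta^\alpha,\label{eq:d2}\\
 |\mathcal A-vm'|+\eta\,|\mathcal A'-vm''-\beta h(E)(m')^2|\leq\frac{CP}\eta\Big(P\eta^a+\frac1{N\eta}\Big).\label{eq:d3}
\end{gather}
\end{lemma}

\begin{proof}
For $r\geq\eta$ we have $\mu^N_t([E-r,E+r])\leq2r\Im m_t(E+\ii r)\leq2Pr$. A dyadic decomposition gives
\begin{equation}\label{eq:dyadic}
 \int\frac{1+|y|}{|y-z|}\leq CP\log\tfrac1\eta,\qquad
 \int\frac{\omega(|y-E|)}{|y-z|^2}\leq CP\eta^{\alpha-1},\qquad
 \int\frac{(1+|y|)^2}{|y-z|^2}\leq\frac{CP}\eta,
\end{equation}
all integrals being against $\mu^N_t$. With \ref{A1}, this proves \eqref{eq:d1} and \eqref{eq:d2}. Up to errors $O(P/(N\eta^2))$ and $O(P/(N\eta^3))$, the two differences in \eqref{eq:d3} equal
\[
 \int\frac{u(x,z)-v}{(x-z)^2}\qquad\text{and}\qquad
 2\int\frac{u(x,z)-v}{(x-z)^3}+\beta\iint\frac{H(x,y)-h(E)}{(x-z)^2(y-z)^2}.
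\]
Now use \eqref{eq:d1}, \eqref{eq:dyadic}, the bound $|H(x,y)-h(E)|\leq C(1+|y|)\omega(|x-E|)+C\omega(|y-E|)$, and $\eta^\alpha\log\frac1\eta\leq C\eta^a$.
\end{proof}

\begin{lemma}[Noise estimates]\label{lem:noise}
There is an event $\Omega_N$ of overwhelming probability on which, for $j=0,1,2$ and all $0\leq s\leq s'\leq T$, $E\in I'$ and $\eta\in[\eta_*,1]$,
\[
 |M^{(j)}_{s'}(z)-M^{(j)}_s(z)|\leq\frac{C\lambda}{N\eta^{j+1}}
 \Big(1+\frac1\eta\int_s^{s'}\Im m_r(z)\,dr\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The real and imaginary parts of $M^{(j)}(z)$ have bracket density at most $CN^{-2}\eta^{-2j-3}\Im m_t(z)$. Fix $(s,z)$ and apply the exponential martingale inequality to each of the $O(\lambda)$ dyadic ranges of the expression in parentheses. The bound then holds for all $s'\geq s$, outside an event of probability $C\lambda e^{-c\lambda^2}$. Take a union bound over a net of points $(s,z)$ with mesh $N^{-20}$. A general $s$ is handled by subtracting two increments that start at the preceding net time. A general $z$ is handled by Cauchy's estimates and the deterministic bounds $|m|\leq\eta^{-1}$ and $|M|\leq C\eta^{-3}$.
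\end{proof}

The rest of the argument is pathwise on $\Omega_N$, so the curves below need not be adapted.

\subsection{Backward characteristics}

\begin{lemma}[Characteristics]\label{lem:char}
Let $\theta\in(0,1)$, and let $\eta_0>0$ be sufficiently small depending on $\theta$. The following holds on $\Omega_N$. Let $P\geq1$ and $0<d\leq1$. Suppose that $\Im m_s(x+\ii r)\leq P$ for all $r\geq\eta_*$ and all $(s,x)$ in the rectangle
\[
 [t-d,t]\times[E-d,E+d]\subset[0,T]\times I'.
\]
Suppose also that $\eta_*\leq\eta<\eta_1:=\min\{\eta_0,d^2\}$ and $\Im m_t(z)\geq2\theta P$. Let $z_s=E_s+\ii\eta_s$ be a backward solution of
\[
 \dot z_s=-v_s(z_s),\qquad z_t=z.
\]
Then $z_s$ reaches height $\eta_1$ before $(s,E_s)$ leaves the rectangle, and until then $\Im m_s(z_s)\geq\theta P$.
\end{lemma}

\begin{proof}
Solutions exist because $v$ is continuous. Constants in this proof may depend on $\theta$. Follow the curve backwards as long as it stays over the rectangle, $\eta_s\leq\eta_1$ and $\Im m_s(z_s)\geq\theta P$. By \eqref{eq:d2} and \eqref{eq:d1},
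\[
 -\dot\eta_s=\Im v_s(z_s)\geq cP,\qquad |\dot z_s|\leq C|\dot\eta_s|\log(1/\eta_s).
\]
The elapsed time and the horizontal displacement are thus at most $C\eta_1\log(1/\eta_1)<\sqrt{\eta_1}\leq d$.

Starting from $z$, cut the curve into pieces on which $\log\eta_s$ changes by one, the last piece possibly being shorter. A piece $[s_0,s_1]$ at height of order $r$ has duration at most $Cr/P$ and length at most $Cr\lambda$. Put $\widetilde M_s:=M_s-M_{s_0}$. The function $m_s(z)-\widetilde M_s(z)$ is $C^1$ in $s$ with derivative $\mathcal A_s(z)$. For $j=0,1$ and $s\in[s_0,s_1]$, the ordinary chain rule gives
\begin{equation}\label{eq:chain}
 m^{(j)}_s(z_s)-m^{(j)}_{s_0}(z_{s_0})=\int_{s_0}^s\big(\mathcal A^{(j)}-vm^{(j+1)}\big)
 +\widetilde M^{(j)}_s(z_s)+\int_{s_0}^sv\widetilde M^{(j+1)},
\end{equation}
where the integrands are evaluated along the curve. By Lemma~\ref{lem:noise}, the last two terms are $O(\lambda^2/(Nr^{j+1}))$. By \eqref{eq:d3}, the oscillation of $m_s(z_s)$ on the piece is at most $C(Pr^a+\lambda^2/(Nr))$. The sum over all pieces is at most $C(P\eta_0^a+1/\lambda)<\theta P$. Hence the curve can only stop by reaching height $\eta_1$.
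\end{proof}

\begin{proposition}[Upper bound and flatness]\label{prop:flat}
On $\Omega_N$, for $t\in[t_0,T]$ and $E\in I$, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Im m_t(z)\leq C$ for all $\eta\geq\eta_*$.
\item If $\lambda^4/N\leq\eta\leq1$ and $\Im m_t(z)\geq\kappa$, then
$\eta|m_t'(z)|\leq C_\kappa\big(\eta^a+\lambda^2/(N\eta)\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\mathsf d(t,E):=\min\{1,t,\operatorname{dist}(E,\partial I')\}$. Take a point at which $\mathsf d(t,E)^2\Im m_t(z)$ is maximal over $[0,T]\times I'\times[\eta_*,\infty)$. Put $d:=\mathsf d(t,E)/2$, $P:=4\Im m_t(z)$ and $\theta:=1/8$. Maximality gives $\Im m\leq P$ over the rectangle of Lemma~\ref{lem:char}. We may assume $P\geq1$. Either $\eta\geq\eta_1$ or the lemma applies, and in both cases $\Im m\geq P/8$ at some point of height at least $\eta_1$. Since $\Im m(z)\leq1/\Im z$, we get $P\leq8/\eta_1$. The maximum, which equals $d^2P$, is therefore at most $8/\eta_0$.

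(ii) Fix $d>0$ with $2d<\min\{1,t_0,\operatorname{dist}(I,\partial I')\}$, and let $J$ be the closed $2d$-neighbourhood of $I$. By the proof of (i), there is a constant $P\geq1+\kappa$ that bounds $\Im m$ over $[t_0-d,T]\times J$ at heights at least $\eta_*$. Put $\theta:=\kappa/(2P)$. Since $\eta|m'|\leq\Im m\leq P$, we may assume $\eta<\eta_1$ and use the curve of Lemma~\ref{lem:char}. Write $p_s:=m_s'(z_s)$. We claim that, for some $c_0\in(0,a]$ and for $\eta_0$ small enough,
\begin{equation}\label{eq:contract}
 \beta h(E_s)|p_s|\leq(1-2c_0)\,|\dot\eta_s|/\eta_s .
\end{equation}

Let $\widetilde m$ be the Stieltjes transform of the restriction of $\mu^N_s$ to $J$. On each horizontal line, $\Im\widetilde m$ is maximal over $J$. Hence $0\leq\Im\widetilde m\leq P$ on the whole half-plane $\{\Im z>\eta_*\}$. Unless $\widetilde m=0$, the function $\exp(\pi\widetilde m/(2P))$ maps this half-plane into the upper half-plane. The Schwarz--Pick lemma gives, at $z_s$,
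\[
 (\eta_s-\eta_*)|\widetilde m'|\leq\frac{2P}\pi\sin\frac{\pi\Im\widetilde m}{2P}
 \leq\frac{2P}\pi\sin\frac{\pi\Im m_s}{2P}\leq(1-3c_0)\Im m_s .
\]
Here $c_0$ depends only on $\theta$ and $a$, because $\theta P\leq\Im m_s(z_s)\leq P$. We also have $|p_s-\widetilde m'(z_s)|\leq d^{-2}$ and $\eta_*/\eta_s\leq1/\lambda$. Together with \eqref{eq:d2}, this proves \eqref{eq:contract}.

On a piece $[s_0,s_1]$ at height of order $r$, equations \eqref{eq:chain} and \eqref{eq:d3} give
\[
 p_s=p_{s_0}+\int_{s_0}^s\beta h(E_{s'})\,p_{s'}^2\,ds'+O\Big(r^{a-1}+\frac{\lambda^2}{Nr^2}\Big).
\]
If $\eta_{s_0}=e\,\eta_{s_1}$, then \eqref{eq:contract} and Gronwall's lemma yield
\[
 \eta_{s_1}|p_{s_1}|\leq e^{-2c_0}\eta_{s_0}|p_{s_0}|+C\Big(r^a+\frac{\lambda^2}{Nr}\Big).
\]
Iterating from the top of the curve, where $\eta_s|p_s|\leq P$, proves (ii) with exponent $c_0$ in place of $a$. Apply this weaker bound with $J$, $t_0-d$ and $\kappa/2$ in place of $I$, $t_0$ and $\kappa$. It shows that $\eta_s|p_s|$ is arbitrarily small along the curve once $\eta_0$ is small. Thus \eqref{eq:contract} holds with $c_0=a<\frac12$, and a second iteration proves (ii).
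\end{proof}

Consider the boxes $\mathcal Q(E,r):=\{x+\ii\eta:|x-E|\leq r,\ \lambda^4/N\leq\eta\leq r\}$. Proposition~\ref{prop:flat} has the following consequence, for $r_0=r_0(\kappa)$ small. If $\Im m_t\geq\kappa$ somewhere in $\mathcal Q(E,r_0)$, then
\begin{equation}\label{eq:box}
 |m_t(z)-m_t(z')|\leq C\Big(r^a+\frac{\lambda^2}{N\Im z}+\frac{\lambda^2}{N\Im z'}\Big),
 \qquad z,z'\in\mathcal Q(E,r),\quad r\leq r_0 .
\end{equation}
Indeed, apply (ii) with $\kappa/2$ and a slightly larger interval, and integrate along a path going up to height $r$, across, and down. With $r=r_0$, a continuity argument first shows that $\Im m_t\geq\kappa/2$ on all of $\mathcal Q(E,r_0)$. The same integration then gives \eqref{eq:box}.

\begin{proof}[Proof of Theorem~\ref{thm:density}]
The upper bound is Proposition~\ref{prop:flat}(i). Let $J$ have endpoints $x<x'$, and put $\eta:=\lambda^4/N$. The Poisson integral of $\mathbf 1_J$ at height $\eta$ differs from $\mathbf 1_J(y)$ by at most $C\eta(|y-x-\ii\eta|^{-1}+|y-x'-\ii\eta|^{-1})$. By \eqref{eq:dyadic},
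\[
 \mu^N_t(J)=\frac1\pi\Im\int_{x+\ii\eta}^{x'+\ii\eta}m_t(z)\,dz+O(\eta\lambda).
\]
Deform the path into three sides of a rectangle with top at height $\max\{\eta,|J|/2\}$. Its length is at most $2|J|$, and $\int|dz|/\Im z\leq C\lambda$. Now \eqref{eq:box} with $z'=E+\ii N^{-1/2}$ gives \eqref{eq:count}.

For the last assertion, use a Skorokhod representation of $\mu^N_t$. The bounds at time $t$ are properties of this measure, so by the Borel--Cantelli lemma they hold for all large $N$, for countably many $I$ and $\kappa$. Let $m^\infty$ be the transform of the limit. Its imaginary part is locally bounded over $U$. At each $E\in U$, either $\Im m^\infty(z)\to0$ as $z\to E$, or \eqref{eq:box} applies for some $\kappa$ and shows that $m^\infty$ has a limit at $E$. Thus $\Im m^\infty$ extends continuously to $U$, and Stieltjes inversion gives the density. Finally, if $\rho_t(E)>0$, or along a subsequence on which $\rho_N(t,E)$ is bounded below, \eqref{eq:box} gives $|\pi\rho_N(t,E)-\Im m_t(E+\ii r)|\leq Cr^a+o(1)$. Letting $N\to\infty$ and then $r\to0$ proves $\rho_N(t,E)\to\rho_t(E)$.
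\end{proof}

\section{Relaxation of the periodic system}\label{s:periodic}

Let $n$ be the largest odd integer not exceeding $N^{\alpha^2/500}$, and put
\[
 W:=\{i\in\Z:|i|<n/2\},\qquad\varphi:=\lambda^6 .
\]
Fix $\gamma>0$. A \emph{configuration with spacing} $\ell\in[\frac12,\frac32]$ is a non-decreasing sequence $(Y_i)_{i\in\Z}$ with $Y_{i+n}=Y_i+n\ell$. It is \emph{$A$-regular} if $|Y_i-i\ell|\leq A\varphi$ for all $i$. A \emph{periodic process} is a solution of \eqref{eq:dyson} in this space, with $B_{i+n}=B_i$ and with the series summed symmetrically.

\subsection{Preliminaries}

A periodic process is Dyson's Brownian motion on a circle of length $n\ell$. We use the following known facts, valid for every $\gamma>0$.

\begin{enumerate}[label=(F\arabic*),ref=(F\arabic*)]
\item From every initial configuration there is a unique strong solution, and the reciprocals of the gaps $G_i:=Y_{i+1}-Y_i$ are locally integrable in time \cite{CL01}. The gap process has the invariant law $\mathbb G_\ell$ with density proportional to
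\[
 \prod_{i<j,\ i,j\in W}\sin^\gamma\frac{\pi(Y_j-Y_i)}{n\ell}
\]
on the simplex $\sum_{i\in W}G_i=n\ell$. This law is cyclically symmetric, so $\E G_i=\ell$.
\item\label{F2} The circular ensemble with parameter $\gamma$, scaled to unit spacing, converges in law to $\Sine_\gamma$ as $n\to\infty$ \cite{KS09,Nak14}.
\item\label{F3} For the angles $\theta_j$ of this ensemble, $\mathsf L(\theta):=\sum_j\Im\log(1-e^{\ii(\theta_j-\theta)})$ satisfies \cite{KeS00}
\[
 \E e^{x\mathsf L(\theta)}=\prod_{j=0}^{n-1}\frac{\Gamma(1+j\gamma/2)^2}{|\Gamma(1+j\gamma/2+\ii x/2)|^2},\qquad x\in\R .
\]
\end{enumerate}

An \emph{equilibrium process} starts with gap law $\mathbb G_\ell$ and with centre of mass $n^{-1}\sum_{i\in W}Y_i$ independent and uniform on $[0,\ell)$. Its unlabelled points form the circular ensemble at every time. Initial configurations are always independent of the noise.

If two periodic processes $Y,Y'$ have the same noise, then $w:=Y'-Y$ is absolutely continuous and
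\begin{equation}\label{eq:parabolic}
 \dot w_i=\sum_{j}c_{ij}(w_j-w_i),\qquad
 c_{ij}:=\frac{\gamma}{2(Y_i-Y_j)(Y'_i-Y'_j)}>0\quad(i\neq j),\qquad c_{ii}:=0,
\end{equation}
at almost every time. If the spacings agree, $w$ is periodic and $\max_i|w_i|$ is non-increasing.

\begin{lemma}[Rigidity]\label{lem:rigid}
Under $\mathbb G_\ell$, the variable $\DD:=1+\max_{i,j}|Y_j-Y_i-(j-i)\ell|$ satisfies $\|\DD\|_p\leq C_p\lambda$ for all $p<\infty$. With overwhelming probability, an equilibrium process is $1$-regular throughout $[0,\sqrt n]$, and a process with an $A$-regular start is $(A+2)$-regular throughout $[0,\sqrt n]$.
\end{lemma}

\begin{proof}
For $s\geq1$ we have $\Gamma(s)^2/|\Gamma(s+\ii y)|^2=\prod_{l\geq0}(1+y^2/(s+l)^2)\leq e^{2y^2/s}$. Hence \ref{F3} gives $\E e^{x\mathsf L}\leq e^{C\lambda x^2}$. The centred number of points in an arc is a difference of two values of $\mathsf L/\pi$. A union bound over arcs with endpoints in $\ell\Z$ gives $\PP(\DD>x)\leq Cn^2e^{-cx^2/\lambda}$. This proves the moment bound, and shows that $\DD\leq\lambda^2$ on a time grid of mesh $n^{-3}$ with overwhelming probability.

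For each of these arcs, choose a periodic function $f$ with $\|f\|_{C^2}\leq C$ lying between the indicators of the arc and of its $\ell$-neighbourhood. After symmetrization, $\sum_{i\in W}f(Y_i)$ has drift $O(n^2)$ and bracket density $O(n)$. With overwhelming probability it changes by at most one between grid times. This bounds the counts of all arcs from above and, by taking complements, from below. So $\DD\leq C\lambda^2$ at all times. The centre of mass is a Brownian motion with variance $s/n$, and the second assertion follows. The third follows from the maximum principle for \eqref{eq:parabolic}.
\end{proof}

\subsection{Ordering of the gaps}

The next proof is a two-point maximum principle, in the spirit of \cite{IL90}.

\begin{lemma}[Ordering]\label{lem:order}
Let $Y,Y'$ be periodic processes with the same noise and with spacings $\ell$ and $\ell+\delta$, where $\delta>0$. On the event that both are $A$-regular throughout $[0,s]$, their gaps satisfy
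\[
 G_i(s)\leq G'_i(s)+4A\varphi\exp(-c_A\delta s/\varphi),\qquad i\in\Z .
\]
\end{lemma}

\begin{proof}
Let $D:=\max_{i\leq j}(w_i-w_j)\geq0$, so that $G_i-G'_i\leq D$. Regularity gives $w_i-w_j\leq4A\varphi-\delta(j-i)$. Hence $D\leq4A\varphi$, and only pairs with $j-i\leq4A\varphi/\delta$ matter. By periodicity, $D$ is a maximum of finitely many absolutely continuous functions. At almost every time with $D>0$, a maximizing pair $i<j$ satisfies
\[
 \dot D=\sum_l\big[c_{il}(w_l-w_i)-c_{jl}(w_l-w_j)\big].
\]
Maximality gives $w_l\geq w_j$ for $l\geq i$, and $w_l\leq w_i$ for $l\leq j$. The terms with $i\leq l\leq j$ are therefore non-positive. For $l>j$ the ordering of the particles gives $c_{jl}\geq c_{il}$, so the term is at most $c_{il}(w_j-w_i)=-c_{il}D$. Symmetrically, for $l<i$ it is at most $-c_{jl}D$. Consequently,
\[
 \dot D\leq-D\sum_{l>j}c_{il}\leq-cD\sum_{l>j}(l-i+\varphi)^{-2}\leq-c_A\frac\delta\varphi D .\qedhere
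\]
\end{proof}

\begin{proposition}[Relaxation of the gaps]\label{prop:gaps}
Let two periodic processes with spacing one have the same noise and $A$-regular starts. For $\varphi^3\leq s\leq\sqrt n$ and all $i$,
\[
 \E|G_i(s)-G'_i(s)|\leq C_A\varphi^2/s .
\]
The same holds if one of them is an equilibrium process.
\end{proposition}

\begin{proof}
Put $\delta:=\varphi^2/s$, and drive equilibrium processes $Y^\pm$ with spacings $1\pm\delta$ by the same noise. By Lemmas~\ref{lem:rigid} and~\ref{lem:order}, with overwhelming probability both $G_i(s)$ and $G'_i(s)$ lie in $[G^-_i(s)-N^{-1},G^+_i(s)+N^{-1}]$. All gaps are at most $2n$, and $\E(G^+_i-G^-_i)=2\delta$.
\end{proof}

\subsection{Convergence at a fixed point}

\begin{proposition}[Relaxation of the point process]\label{prop:fixed}
Let $S\asymp n^{1/4}$, and let $Y$ be a periodic process with spacing one and a deterministic $A$-regular start. Then $\sum_i\delta_{Y_i(S)}$ converges in law to $\Sine_\gamma$, uniformly over such $S$ and such starts.
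\end{proposition}

\begin{proof}
It suffices to treat an arbitrary sequence of times and starts.

\smallskip\noindent\emph{Step 1: a phase variable.}
Let $\mathsf k(x):=\frac\pi n\cot\frac{\pi x}n$ and, for $\Im z>0$,
\[
 \Lambda_s(z):=\sum_{j\in W}\log\big(1-e^{2\pi\ii(z-Y_j(s))/n}\big),\qquad
 \Lambda_s'(z)=\ii\pi-\sum_{j\in W}\mathsf k(Y_j(s)-z).
\]
We have $(\mathsf k(x)-\mathsf k(y))\mathsf k(x-y)=-\mathsf k(x)\mathsf k(y)-\pi^2/n^2$ and $\mathsf k'=-\mathsf k^2-\pi^2/n^2$. It\^o's formula therefore gives
\[
 d\Lambda=\sum_{j\in W}\Big(\mathsf k(Y_j-z)-\frac{\ii\pi}n\Big)dB_j
 +\Big(\frac{\ii\pi\gamma}2\Lambda'-\frac\gamma4(\Lambda')^2+\frac{2-\gamma}4\Lambda''\Big)ds .
\]
Put
\[
 \eta_s:=S^{1/8}+\frac{\pi\gamma}2(S-s),\qquad
 \Xi_s:=\Im\Lambda_s(\ii\eta_s)+\frac\pi n\sum_{j\in W}Y_j(s),
\]
and let $\mathsf p_s(x):=\Im\mathsf k(x-\ii\eta_s)=\sum_{l\in\Z}\eta_s/((x+ln)^2+\eta_s^2)$. Then $\partial\Xi_s/\partial Y_j=\mathsf p_s(Y_j)$, and shifting all labels by one changes $\Xi_s$ by $\pi$. Also $|\mathsf p_s'|\leq\mathsf p_s/\eta_s$, and $\mathsf p_s(x)\asymp\eta_s/(\eta_s^2+x^2)$ for $|x|\leq2n/3$.

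For a regular configuration and an $n$-periodic function $f$, integration by parts gives $|\sum_{j\in W}f(Y_j)-\int_0^nf|\leq C\varphi\int_0^n|f'|$. Since $\int_0^n\mathsf k(x-z)\,dx=\ii\pi$, we get $|\Lambda'|\leq C\varphi/\eta_s$ and $|\Lambda''|\leq C\varphi/\eta_s^2$ at $\ii\eta_s$. The motion of $\eta_s$ cancels the transport term. Hence, with overwhelming probability,
\begin{equation}\label{eq:phase}
 d\Xi_s=\sum_{j\in W}\mathsf p_s(Y_j)\,dB_j+O(\varphi^2\eta_s^{-2})\,ds,\qquad
 \sum_{j\in W}\mathsf p_s(Y_j)^2=\int_0^n\mathsf p_s^2+O(\varphi\eta_s^{-2}).
\end{equation}

\smallskip\noindent\emph{Step 2: matching the phases.}
Let $s_1:=S-\sqrt S$. On $[0,s_1]$ both error terms in \eqref{eq:phase} have integral $o(1)$. The deterministic number $V_N:=\int_0^{s_1}\int_0^n\mathsf p_s^2\,dx\,ds$ is at least $c\log S$. By the Dambis--Dubins--Schwarz theorem, $\Xi_{s_1}-\Xi_0$ differs from an $\mathcal N(0,V_N)$ variable by $o_\PP(1)$. Thus $\Xi_{s_1}$ modulo $\pi$ converges to the uniform law. Conditioning on the start gives the same conclusion for the phase $\Xi^*_{s_1}$ of an equilibrium process $Y^*$.

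We can therefore couple $Y(s_1)$ and $Y^*(s_1)$ so that the distance from $\Xi_{s_1}-\Xi^*_{s_1}$ to $\pi\Z$ tends to zero in probability. On regular configurations $\sum_{j\in W}\mathsf p_s(Y_j)\leq C$, so this difference is $O(\varphi)$. After shifting the labels of $Y^*$ by $O(\varphi)$, we have $\Xi_{s_1}-\Xi^*_{s_1}=o_\PP(1)$, and both configurations are $C$-regular with overwhelming probability. Run them on $[s_1,S]$ with the same new noise. The relabelling does not affect the law of the unlabelled points of $Y^*(S)$, which form the circular ensemble.

\smallskip\noindent\emph{Step 3: matching the particles.}
On $[s_1,S]$, with overwhelming probability, $\Xi-\Xi^*$ has drift $O(\varphi^2\eta_s^{-2})$ and bracket density
\[
 \sum_{j\in W}\big(\mathsf p_s(Y_j)-\mathsf p_s(Y^*_j)\big)^2\leq C\varphi^2\eta_s^{-3}.
\]
Both have integral $o(1)$. With $w:=Y(S)-Y^*(S)$, the mean value theorem gives
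\[
 o_\PP(1)=\Xi_S-\Xi^*_S=\sum_{j\in W}a_jw_j,\qquad a_j\asymp\frac{\eta_S}{\eta_S^2+j^2}.
\]
Proposition~\ref{prop:gaps}, applied conditionally at time $s_1$, gives $\E|w_j-w_0|\leq C|j|\varphi^2S^{-1/2}$. Hence $\sum_ja_j|w_j-w_0|=O_\PP(\lambda\varphi^2S^{-3/8})$. Since $\sum_ja_j\geq c$, we obtain $w_0=o_\PP(1)$, and then $\max_{|j|\leq\varphi^2}|w_j|=o_\PP(1)$. By regularity, all other particles leave every compact set. The proposition follows from \ref{F2}.
\end{proof}

\section{Freezing the coefficients}\label{s:freezing}

Fix $t>0$, $E\in U$ and $\kappa>0$. Write $\gamma:=\gamma(E)$, keep $n$, $W$ and $\varphi$ from Section~\ref{s:periodic}, and put
\begin{gather*}
 L:=n^4,\qquad\tau:=n^{1/4}/N,\qquad t_\circ:=t-\tau,\qquad z_\circ:=E+\ii N^{-\alpha/20},\\
 \rho:=\pi^{-1}\Im m_{t_\circ}(z_\circ),\qquad\mathsf v:=-\Re v_{t_\circ}(z_\circ).
\end{gather*}
The density $\rho$ and the velocity $\mathsf v$ are $\mathcal F_{t_\circ}$-measurable. By Section~\ref{s:density}, $\rho\leq C$ and $|\mathsf v|\leq C\lambda$ with overwhelming probability.

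\subsection{The moving frame}

\begin{lemma}[Stability in time]\label{lem:time}
With overwhelming probability, $\rho_N(t,E)\geq2\kappa$ implies $\rho\geq\kappa$, and $\rho\geq\kappa$ implies
\begin{equation}\label{eq:time}
 |\Im m_s(z)-\pi\rho|+|\Re v_s(z)+\mathsf v|\leq n^{-10}+\frac{C\lambda^2}{N\Im z}
\end{equation}
for all $s\in[t_\circ,t]$ and $z\in\mathcal Q(E,N^{-1/2})$.
\end{lemma}

\begin{proof}
Suppose that $(1+|y|)^j|f^{(j)}(y)|\leq A$ for $j=1,2$. Separating the cases $|x-y|\leq(1+|x|)/2$ and $|x-y|>(1+|x|)/2$ shows that $H(x,y)|f'(x)-f'(y)|\leq CA|x-y|$. Thus $\int f\,d\mu^N_s$ has drift $O(A)$ and bracket density $O(A^2N^{-2})$.

As functions of $\operatorname{arsinh}y$, both $1/(y-z_\circ)$ and $H(E,y)/(y-z_\circ)$ have $C^\alpha$ norm at most $C(\Im z_\circ)^{-2}=CN^{\alpha/10}$. Mollify them in this variable at scale $N^{-1/5}$. The uniform error is $O(N^{-\alpha/10})$, and the mollified functions satisfy the above bounds with $A=C\sqrt N$. Since $\tau\leq N^{-3/4}$, with overwhelming probability $m_s(z_\circ)$ and $v_s(z_\circ)$ vary by $O(N^{-\alpha/10})$ on $[t_\circ,t]$.

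The assertions about $\rho$ and $m_s$ now follow from \eqref{eq:box} with $r=\Im z_\circ$, because $r^a=N^{-\alpha^2/40}=o(n^{-10})$. For $v_s$, let $z^\sharp:=\Re z+\ii r$. Integrating \eqref{eq:d2} vertically gives
\[
 v_s(z)-v_s(z^\sharp)=\beta h(\Re z)\big(m_s(z)-m_s(z^\sharp)\big)+O(r^\alpha).
\]
Finally, $|v_s(z^\sharp)-v_s(z_\circ)|\leq C\lambda N^{-\alpha/2}+CN^{-1/2}r^{-2}$ by \eqref{eq:d1} and \ref{A1}.
\end{proof}

On $\{\rho\geq\kappa\}$, put $S:=N\rho^2\sigma^2(E)\tau$ and, for $0\leq s\leq S$,
\[
 t_s:=t_\circ+s\tau/S,\qquad x_s:=E+\mathsf v\,(t_s-t),\qquad
 y_j(s):=N\rho\,\big(X^{i_\circ+j}_{t_s}-x_s\big),
\]
where $i_\circ$ is the first index with $X^{i_\circ}_{t_\circ}\geq x_0$. Note that $t_S=t$ and $x_S=E$. Given $\mathcal F_{t_\circ}$, the processes
\[
 B_j(s):=\operatorname{sgn}(\sigma(E))\sqrt{S/\tau}\,\big(B^{i_\circ+j}_{t_s}-B^{i_\circ+j}_{t_\circ}\big)
\]
are independent Brownian motions. Let $\sigma_i$, $b_i$ and $H_{ij}$ be the coefficients evaluated at the particles with these shifted labels. Then \eqref{eq:system} becomes
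\begin{equation}\label{eq:micro}
 dy_i=(1+\epsilon_i)\,dB_i+\frac\gamma2\sum_{|j|\leq L,\ j\neq i}\frac{1+\epsilon_{ij}}{y_i-y_j}\,ds+R_i\,ds,\qquad|i|\leq2n,
\end{equation}
where
\[
 \epsilon_i:=\frac{\sigma_i}{\sigma(E)}-1,\qquad\epsilon_{ij}:=\frac{H_{ij}}{h(E)}-1,\qquad
 \sigma^2(E)R_i:=\frac{b_i-\mathsf v}\rho+\beta\sum_{|j|>L}\frac{H_{ij}}{y_i-y_j}.
\]

\begin{lemma}[The far field]\label{lem:far}
With overwhelming probability the following holds on $\{\rho\geq\kappa\}$. The labels $|j|\leq L$ exist and satisfy $|y_j(0)-j|\leq2\varphi$. At every $s\leq S$ with $|y_0(s)|\leq5\varphi$,
\[
 \max_{|j|\leq L}|y_j-j|\leq6\varphi,\qquad\max_{|i|\leq2n}|R_i|\leq1/n .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:time} and \eqref{eq:count} with $r=N^{-1/2}$, every interval $J\subset[-2L,2L]$ contains $|J|+O(\lambda^5)$ of the points $y_j(s)$. This gives the assertions about positions. Next take $z:=x_s+\ii n^2/(N\rho)$. By \eqref{eq:time} and \eqref{eq:d1}, we have $\Re u_{t_s}(X^{i_\circ+i}_{t_s},z)=-\mathsf v+O(\lambda^2n^{-2})$, that is,
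\[
 \frac{b_i-\mathsf v}\rho+\beta\Re\sum_j\frac{H_{ij}}{\ii n^2-y_j}=O(\lambda^2n^{-2}).
\]
In the terms with $|j|\leq L$, replace $H_{ij}$ by $h(E)$ and $y_j$ by $j$. The error is $O(\varphi n^{-2})$, and the resulting real part vanishes by symmetry. In the other terms, replace $\ii n^2$ by $y_i$. By \eqref{eq:dyadic}, the error is at most $Cn^2\sum_jH_{ij}|y_j-\ii L|^{-2}\leq Cn^2/L$. Thus $R_i=O(\varphi n^{-2})$.
\end{proof}

The next bound replaces a level repulsion estimate.

\begin{lemma}[Reciprocal gaps]\label{lem:virial}
Suppose that an ordered process satisfies an equation of the form \eqref{eq:micro} up to a stopping time $\varsigma\leq S$, where $S\geq1$ is deterministic. Suppose that before $\varsigma$,
\begin{equation}\label{eq:admissible}
 \max_{|j|\leq L}|y_j-j|\leq7\varphi,\qquad|R_i|\leq2/n,\qquad
 |\epsilon_i|+|\epsilon_{ij}|\leq n^{-10},\qquad\epsilon_{ij}=\epsilon_{ji}.
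\end{equation}
The $B_i$ need not be independent. Then, for $|l|\leq n$,
\[
 \E\int_0^\varsigma\frac{ds}{y_{l+1}-y_l}\leq C\varphi^2S .
\]
\end{lemma}

\begin{proof}
Choose a smooth $\chi:\R\to[0,1]$ with $|\chi'|\leq1$, equal to one on $[l-8\varphi,l+8\varphi]$ and to zero outside $[l-10\varphi,l+10\varphi]$. Apply It\^o's formula to
\[
 \mathcal V:=-\sum_{l<i\leq2n}\int_{y_i}^\infty\chi(x)\,dx .
\]
Only $O(\varphi)$ terms are non-zero, so $|\mathcal V|\leq C\varphi^2$. The interactions with $j\leq l<i$ are non-negative, and the pair $(l,l+1)$ contributes at least $\gamma/(4(y_{l+1}-y_l))$. The interactions with $i,j>l$ symmetrize into bounded multiples of $(\chi(y_i)-\chi(y_j))/(y_i-y_j)$. Each quotient is at most $\min\{1,|y_i-y_j|^{-1}\}$ in absolute value, so their sum is $O(\varphi^2)$. The remaining drift is $O(\varphi)$. Take expectations at $\varsigma$.
\end{proof}

A $7$-regular periodic process with spacing one satisfies \eqref{eq:micro} and \eqref{eq:admissible}, with $\epsilon_i=\epsilon_{ij}=0$ and $R_i=O(n/L)$.

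\subsection{The coupling and the universality theorem}

Let $\mathcal G\in\mathcal F_{t_\circ}$ be the event that $\kappa\leq\rho\leq C$, $|\mathsf v|\leq C\lambda$, and the assertion of Lemma~\ref{lem:far} about the initial positions holds. It differs from $\{\rho\geq\kappa\}$ by an event of vanishing probability, and $S\asymp n^{1/4}$ on it. On $\mathcal G$, let $\tilde y$ be the periodic process with spacing one driven by $(B_i)_{i\in W}$, where $\tilde y_i(0)$ is the point of $[-n/2,n/2]$ nearest to $y_i(0)$, for $i\in W$. This start is $2$-regular.

\begin{proposition}[Coupling]\label{prop:coupling}
On $\mathcal G$, outside an event of probability $O(n^{-1/10})$,
\[
 \max_{|i|\leq n/4}|y_i(S)-\tilde y_i(S)|\leq Cn^{-1/20}.
\]
\end{proposition}

\begin{proof}
Expectations are conditional on $\mathcal F_{t_\circ}$, and sums run over $W$ unless indicated otherwise. Put
\[
 w_i:=y_i-\tilde y_i,\quad\bar y_i:=\frac{y_i+\tilde y_i}2,\quad
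 \psi(x):=1-\frac{x^2}{(n/2+8\varphi)^2},\quad\psi_i:=\psi(\bar y_i),\quad Q:=\sum_i\psi_iw_i^2 .
\]
Let $\varsigma$ be the minimum of $S$ and the first time at which
\[
 Q\geq1,\quad\text{or}\quad\max_{|j|\leq L}\big(|y_j-j|\vee|\tilde y_j-j|\big)\geq7\varphi,
 \quad\text{or}\quad\max_{|i|\leq2n}|R_i|\geq2/n .
\]
Before $\varsigma$, both processes satisfy \eqref{eq:admissible}, because $(L/N)^\alpha=o(n^{-10})$. Moreover $|w_i|\leq14\varphi$, and $\psi_i\asymp d_i/n$ with $d_i:=n/2-|i|+\varphi$. Initially $w_i=0$ unless $d_i\leq3\varphi$, so $Q(0)\leq C\varphi^4/n$.

With overwhelming probability $\tilde y$ stays $4$-regular. Since $Q(\varsigma)\leq1$, we then have $|y_0(\varsigma)|\leq5\varphi$. Lemma~\ref{lem:far} shows that, with overwhelming probability,
\begin{equation}\label{eq:exit}
 \varsigma<S\quad\Longrightarrow\quad Q(\varsigma)=1 .
\end{equation}

\smallskip\noindent\emph{External forces.}
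Write the drift of $y_i$ as $\frac\gamma2\sum_{j\neq i}(y_i-y_j)^{-1}+f_i$, and define $\tilde f_i$ likewise. Let
\[
 f^0_i:=\frac\gamma2\sum_{j\notin W,\ |j|\leq L}\frac1{i-j}=O(\lambda).
\]
If $d_i\geq30\varphi$, the force on $i$ from the labels outside $W$, with $\epsilon_{ij}$ set to zero, is $f^0_i+O(\varphi/d_i)$. If $d_i<30\varphi$, it is $O(\lambda)$ apart from $O(\varphi)$ terms, each bounded by a multiple of the reciprocal gap at an end of $W$. The terms containing $\epsilon_{ij}$ sum to at most $CLn^{-10}$ times the reciprocals of the two gaps next to $i$. By Lemma~\ref{lem:virial},
\begin{equation}\label{eq:force}
 |f_i-f^0_i|+|\tilde f_i-f^0_i|\leq\frac{C\varphi}{d_i}+\zeta_i,\qquad
 \E\int_0^\varsigma\zeta_i\,ds\leq C\varphi^3S\big(\mathbf 1_{\{d_i<30\varphi\}}+n^{-6}\big),
\end{equation}
for some processes $\zeta_i\geq0$.

\smallskip\noindent\emph{Internal forces.}
Define $c_{ij}$ from $y$ and $\tilde y$ as in \eqref{eq:parabolic}. The interactions within $W$ contribute $\sum_jc_{ij}(w_j-w_i)$ to the drift of $w_i$, and $\sum_jc_{ij}(\bar y_i-\bar y_j)$ to the drift of $\bar y_i$. We use $2w_i(w_j-w_i)\leq w_j^2-w_i^2$ and the symmetry of $c_{ij}$. The contribution of these terms to the drift of $Q$ is then at most
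\[
 \sum_{i,j}c_{ij}w_i^2\big[\psi(\bar y_j)-\psi(\bar y_i)-\psi'(\bar y_i)(\bar y_j-\bar y_i)\big],
\]
which is non-positive because $\psi$ is concave.

\smallskip\noindent\emph{Conclusion.}
The It\^o term containing $\psi''$ is non-positive. The other It\^o terms contain a factor $\epsilon_i$ and sum to $O(n^{-9})$. Since $|\psi'(\bar y_i)|\leq C/n$ and $\varphi/n\leq C\psi_i$, the drift of $Q$ is at most
\[
 \sum_i\Big(2\psi_i|w_i||f_i-\tilde f_i|+\frac Cnw_i^2\big(|f_i|+|\tilde f_i|\big)\Big)+\frac C{n^9}
 \leq\frac{C\varphi^2}n\sum_i|w_i|+C\varphi\sum_i\psi_i\zeta_i+\frac C{n^9}.
\]
Before $\varsigma$ we have $\sum_i|w_i|\leq(Q\sum_i\psi_i^{-1})^{1/2}\leq C\sqrt{n\lambda}$. The martingale part of $Q$ has bounded integrands. By \eqref{eq:force},
\[
 \E Q(\varsigma)\leq C\varphi^3Sn^{-1/2}+C\varphi^6S/n\leq n^{-1/5}.
\]
By Markov's inequality and \eqref{eq:exit}, we have $\varsigma=S$ and $Q(S)\leq n^{-1/10}$ outside an event of probability $O(n^{-1/10})$. Finally, $\psi_i\geq c$ for $|i|\leq n/4$.
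\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sine}]
Choose $\kappa$ so that $\Phi$ is supported in $[2\kappa,\infty)^p$. Carry out the construction at each $E_l$, obtaining $\rho^{(l)}$, $S_l$, $\mathcal G_l$ and $\tilde y^{(l)}$. By Lemma~\ref{lem:time}, we may replace the weight in \eqref{eq:main} by the $\mathcal F_{t_\circ}$-measurable variable $\Phi(\rho^{(1)},\dots,\rho^{(p)})\prod_l\mathbf 1_{\mathcal G_l}$, with an error $o(1)$.

On $\bigcap_l\mathcal G_l$ the $p$ blocks of labels are disjoint, since the $l$-th block starts within $o(1)$ of $E_l$. Given $\mathcal F_{t_\circ}$, the $\tilde y^{(l)}$ are therefore independent periodic processes with $2$-regular starts. By Proposition~\ref{prop:fixed}, the conditional joint law of their point processes at the times $S_l$ converges uniformly to that of independent $\Sine_{\gamma(E_l)}$ processes. By Proposition~\ref{prop:coupling} and \eqref{eq:time}, the points $N\rho_{N,l}(X^i_t-E_l)$ in any compact set are matched to those of $\tilde y^{(l)}(S_l)$ with error $o_\PP(1)$. This proves \eqref{eq:main}. The last assertion follows because $\rho_{N,l}\to\rho_t(E_l)$ in probability, by Theorem~\ref{thm:density}.
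\end{proof}

\section{A single observation}\label{s:snapshot}

\subsection{The estimator in equilibrium}

In this subsection the gaps $G_i$ of $Y$ have law $\mathbb G_1$, and $k\leq n/10$. Put
\[
 \Sigma_i:=G_{i-1}+G_i,\qquad r_i:=\frac{\min\{G_{i-1},G_i\}}{\Sigma_i},\qquad
 F_i:=\sum_{j\in\Z\setminus\{i\}}\frac1{Y_i-Y_j}.
\]
Every gap is at most $\DD$, and $|Y_j-Y_i|\geq|j-i|/2$ when $|j-i|>2\DD$. Treating the distances below and above $2\DD$ separately, we obtain
\begin{equation}\label{eq:ratios}
 \frac{\Sigma_i}{|Y_j-Y_i|}\leq\frac{4\DD}{r_i|j-i|},\qquad
 \frac{G_l}{|Y_j-Y_i|}\leq\frac{2\DD}{|j-i|},\qquad
 \Big|\frac{\Sigma_i}{Y_i-Y_{i+d}}+\frac{\Sigma_i}{Y_i-Y_{i-d}}\Big|\leq\frac{C\DD^2}{r_id^2}.
\end{equation}
Here $G_l$ is any gap between $Y_i$ and $Y_j$. In the last bound, the factor $1/r_i$ is not needed when $d>2\DD$.

\begin{lemma}[Equilibrium error]\label{lem:equilibrium}
For $1<p<1+\gamma$ we have $\|r_i^{-1}\|_p\leq C\lambda$. If in addition $p\leq2$, then
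\[
 \E\Big|\frac1k\sum_{i=0}^{k-1}Z_i(Y)-\frac1\gamma\Big|\leq\lambda^Ck^{-(p-1)/p}.
\]
\end{lemma}

\begin{proof}
Condition on $\Sigma_i$ and on the other $n-2$ gaps. The variable $x:=G_{i-1}/\Sigma_i$ has a density that vanishes at $0$ and $1$, with logarithmic derivative $\gamma\Sigma_iF_i$. Thus, for Lipschitz $\phi$, the conditional expectation of
\begin{equation}\label{eq:ibp}
 \phi'(x)+\gamma\,\phi(x)\,\Sigma_iF_i
\end{equation}
is zero.

For $x\leq\frac12$ we have $\Sigma_iF_i\geq1/x-C\DD$. Indeed, among the terms with $|j-i|\leq2\DD$, the term $j=i-1$ equals $1/x$, the other terms with $j<i$ are positive, and those with $j>i$ are at least $-2$. The rest sum to $O(\DD)$ by \eqref{eq:ratios}. Take $\phi(x)=(x+\delta)^{1-p}(1-2x)_+$ with $\delta>0$ in \eqref{eq:ibp}. This gives
\[
 (1+\gamma-p)\,\E(x+\delta)^{-p}\leq C\,\E\big[\DD(x+\delta)^{1-p}\big].
\]
H\"older's inequality and $\delta\to0$ yield $\|1/x\|_p\leq C\|\DD\|_p\leq C\lambda$. Reflection symmetry proves the first assertion. Using it with a slightly larger exponent, together with Lemma~\ref{lem:rigid}, we get
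\begin{equation}\label{eq:moment}
 \E[\DD^4r_i^{-p}]\leq\lambda^C .
\end{equation}

The choice $\phi(x)=1-2x$ in \eqref{eq:ibp} gives \eqref{eq:stein}. By \eqref{eq:ratios}, restricting that sum to $|j-i|\leq k$ changes it by at most $C\DD^2/(r_ik)$. Hence $|\E Z_i-1/\gamma|\leq\lambda^C/k$.

It remains to bound the fluctuations. Put $\delta:=k^{-1/p}$ and $\widetilde Z_i:=Z_i\min\{1,(r_i/\delta-1)_+\}$. Since $|Z_i|\leq C\lambda\DD/r_i$, the bound \eqref{eq:moment} gives $\E|Z_i-\widetilde Z_i|\leq\lambda^C\delta^{p-1}$. Regard $\widetilde Z_i$ as a function of the gaps. By \eqref{eq:ratios} and $|G_l\partial_lr_i|\leq r_i$,
\[
 |G_l\,\partial_l\widetilde Z_i|\leq\frac{C\lambda\DD^2}{1+|l-i|}\,\frac{\mathbf 1_{\{r_i>\delta\}}}{r_i},\qquad l\in W .
\]
The density of $\mathbb G_1$ is $e^{-\Psi}$, where $\Psi$ is a sum of convex terms of the form $-\gamma\log\sin$. The terms of cyclically adjacent pairs alone give $\Psi''\geq\gamma\operatorname{diag}(G_l^{-2})$ on the tangent space of the simplex. The Brascamp--Lieb inequality $\operatorname{Var}f\leq\E\langle(\Psi'')^{-1}\nabla f,\nabla f\rangle$ \cite{BL76} therefore gives $\operatorname{Var}f\leq\gamma^{-1}\E\sum_l(G_l\partial_lf)^2$. By the Cauchy--Schwarz inequality and \eqref{eq:moment},
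\[
 \operatorname{Var}\Big(\frac1k\sum_{i=0}^{k-1}\widetilde Z_i\Big)
 \leq\frac{C\lambda^4}{k^2}\sum_{i=0}^{k-1}\E\big[\DD^4r_i^{-2}\mathbf 1_{\{r_i>\delta\}}\big]
 \leq\frac{\lambda^C\delta^{p-2}}k=\lambda^Ck^{-2(p-1)/p}.
\]
Adding the three errors proves the lemma.
\end{proof}

\subsection{Consistency and rate}

\begin{proof}[Proof of Theorem~\ref{thm:snapshot}]
Take $\vartheta:=\alpha^2/50000$, so that $k\leq Cn^{1/100}$. Use the construction of Section~\ref{s:freezing} with $\kappa/2$ in place of $\kappa$. By Lemma~\ref{lem:time}, it suffices to work on $\mathcal G$. Let $Y$ be an equilibrium process with spacing one, with an independent start and the same noise as $\tilde y$. Given $\mathcal F_{t_\circ}$, its gaps $G_l$ at time $S$ have law $\mathbb G_1$. Let $g_l$ be the gaps of $y(S)$. By Propositions~\ref{prop:gaps} and~\ref{prop:coupling}, outside an event of vanishing probability,
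\[
 \max_{|l|\leq3k}|g_l-G_l|\leq Cn^{-1/20},\qquad|i_*-i_\circ|\leq C\varphi .
\]
Apply Lemma~\ref{lem:virial} to $Y$, stopped when it ceases to be $7$-regular. Stationarity and Lemma~\ref{lem:rigid} give $\PP(G_l\leq x)\leq C\varphi^2x+N^{-1}$. Every power of $\lambda$ is $k^{o(1)}$, so with probability tending to one $G_l\geq k^{-2}$ for all $|l|\leq3k$. For these $l$ we then have $|g_l/G_l-1|\leq Ck^2n^{-1/20}\leq1/k$. By \eqref{eq:ratios},
\[
 |Z_i(y(S))-Z_i(Y(S))|\leq\frac{C\lambda\DD}{k\,r_i},\qquad
 |Z_i(Y(S))|\leq\frac{C\lambda\DD}{r_i},\qquad|i|\leq2k .
\]
The statistic $Z_i$ is invariant under affine maps, and moving the start of the average from $i_*$ to $i_\circ$ affects only labels within $C\varphi$ of $0$ or $k$. Hence, by \eqref{eq:moment},
\[
 \widehat\gamma_N(E)^{-1}=\frac1k\sum_{i=0}^{k-1}Z_i(Y(S))+O_\PP(\lambda^C/k).
\]
Choose $p\leq2$ with $p<1+\gamma$ and $(p-1)/p>q$. Lemma~\ref{lem:equilibrium} gives \eqref{eq:rate}.

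Suppose now that $U=\R$. Fix $\delta>0$ and a compact interval $I$, on which $\rho_N(t,\cdot)\leq C$ with overwhelming probability. The set where $\rho_N<\kappa$ contributes at most $\kappa|I|$ to
\[
 \int_I\mathbf 1_{\{|\widehat\beta_N(E)-\beta|>\delta\}}\,\rho_N(t,E)\,dE .
\]
The rest tends to zero in probability, by \eqref{eq:rate}, Fubini's theorem and dominated convergence. Since $\kappa$ is arbitrary, so does the whole integral. By tightness, $I$ can be chosen so that $\int_I\rho_N(t,E)\,dE\geq\frac34$ with probability arbitrarily close to one. Every median is then within $\delta$ of $\beta$, outside an event of vanishing probability.
\end{proof}

\end{document}
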